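# Mean square rates and minimax regret for pricing with covariates and nonsmooth link functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller faces adversarial $d$-dimensional covariates during $T\ge d\ge2$ periods. Expected demand is a known nondecreasing function of a linear index. Its variance is bounded by a known concave nondecreasing function of the mean, and its distribution is otherwise unknown. We assume that revenue has a smooth nondegenerate maximum, and that the irregular part of the link can be reached by feasible prices. For every such model we determine the minimax regret within a factor of order $\log^3(eT/d)$. For regular links, and for links with one power singularity, we find the exact order $D^{2/(2+\gamma)}T^{\gamma/(2+\gamma)}$, where $D=d\log(eT/d)$ and $\gamma\in[0,2]$ depends on the link and variance functions. In these cases a recursion with rank-one updates attains the rate. Regular links give $\sqrt{DT}$, logarithm included. Linear Poisson demand with a feasible choke price gives $D^{2/3}T^{1/3}$.

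*Keywords and phrases:* Quasi-likelihood, adaptive design, mean square convergence rates, contextual dynamic pricing.

## 1. Introduction

### 1.1. Motivation

In period $t$ a seller observes covariate vectors $u_t,w_t\in\mathbb R^d$, posts a price $p_t$, and records a demand $y_t$ satisfying

$$E[y_t\mid\mathcal G_t]=h(x_t^T\beta),\qquad \operatorname{Var}(y_t\mid\mathcal G_t)\le v\big(h(x_t^T\beta)\big),\qquad x_t=u_t-p_tw_t. \tag{1}$$

Here $\mathcal G_t$ contains everything determined before $y_t$. The link $h$ and the variance function $v$ are known, and $\beta\in\mathbb R^d$ is not. This is the two-moment model of Wedderburn (1974), with a design chosen partly by the seller and partly by the market.

Den Boer and Zwart (2014) proved mean square bounds for quasi-likelihood estimators under adaptive designs, in order to bound the revenue that a seller loses while learning. Behind their work lies the question of how that loss depends on $h$ and $v$. They require smooth functions with $\dot h>0$ and $v>0$. This excludes linear demand that reaches zero at a choke price, as well as valuation distributions with atoms or unbounded densities.

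Such irregularities are informative. Without covariates, a seller can exploit them by repeating a price and bisecting. With arbitrary covariates no design point need ever recur, and a single observation may be almost pure noise. Evidence must then be pooled across directions, although the link admits no useful Taylor expansion. We show that this can be done at a cost linear in $d$.

### 1.2. Literature

Three lines of work are relevant.

1. *Regular demand models.* Regret of order $\sqrt T$ goes back, for parametric demand, to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Ban and Keskin (2021) allow price sensitivity to depend on covariates, and Wang et al. (2021) obtain regret $d\sqrt T$ up to logarithms. The closest result is by Xu and Wang (2024). For Bernoulli demand with a smooth log-concave link and adversarial covariates, they prove an upper bound $O(\sqrt{dT\log T})$ and a lower bound $\Omega(\sqrt{dT})$.

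2. *Irregular responses without covariates.* Adaptive sampling is known to locate jumps and cusps quickly (Burnashev and Zigangirov, 1974; Karp and Kleinberg, 2007; Castro and Nowak, 2008). Lumbreras and Tomamichel (2024) obtain polylogarithmic regret in a linear bandit whose noise vanishes at the best action. The description of rates by a Hellinger-type modulus follows Donoho and Liu (1991).

3. *Contextual search.* Here the link is a step function. For noiseless responses and accuracy $\epsilon$, the ellipsoid method of Cohen et al. (2020) uses $O(d^2\log(d/\epsilon))$ experiments. Lobel et al. (2018) reduce this to $O(d\log(d/\epsilon))$ using centroids of convex bodies. These guarantees hold in every period, whereas ours are in mean square. Liu et al. (2021) also treat randomly flipped responses.

To our knowledge, none of these works gives the dependence on $d$ and $T$ for a general monotone link.

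### 1.3. Assumptions and contributions

Prices lie in $\mathcal P=[p_l,p_h]$, where $0\le p_l<p_h$. Let $K\subset\mathbb R\times(0,\infty)$ be a known compact convex set with nonempty interior. For $\theta\in K$ write

$$z(p,\theta)=\theta_1-p\theta_2,\qquad r(p,\theta)=p\,h(z(p,\theta)),\qquad Z=z(\mathcal P\times K).$$

Put $\theta(t)=(u_t^T\beta,w_t^T\beta)$, so that $x_t^T\beta=z(p_t,\theta(t))$. The horizon $T$ is known, and the seller may randomize privately. Two assumptions hold throughout.

**(A1)** The link $h:Z\to[0,\bar\mu]$ is nondecreasing and nonconstant. It is extended by its endpoint values outside $Z$. The function $v:[0,\bar\mu]\to[0,\infty)$ is concave, nondecreasing, and positive on $(0,\bar\mu]$.

**(A2)** We have $\theta(t)\in K$, $\|u_t\|,\|w_t\|\le M$ and $\|\beta\|^2\le M^2d$, for a fixed $M\ge\max_K\|\theta\|+2p_h+2$.

An *environment* consists of $\beta$ and a mechanism that generates covariates and demands subject to (1) and (A2). The mechanism may use $\beta$, all earlier actions and observations, and its own randomization.

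Call a level $z_0$ *reachable* if

$$\bar p(\theta)=(\theta_1-z_0)/\theta_2$$

belongs to $\mathcal P$ for all $\theta\in K$. For instance, $\bar p$ is the choke price if $h(z)=\max(z,0)$ and $z_0=0$. The results on regret need two further assumptions, with a constant $L\ge1$.

**(A3)** There is a Lipschitz map $p^*:K\to(p_l,p_h)$ such that, on $\mathcal P\times K$,

$$L^{-1}(p-p^*(\theta))^2\le r(p^*(\theta),\theta)-r(p,\theta)\le L(p-p^*(\theta))^2 .$$

On a neighborhood of $Z^*=\{z(p^*(\theta),\theta):\theta\in K\}$, the link is $C^2$ and $\dot h>0$.

**(A4)** There is a compact, possibly empty, set $Z_0$ of reachable levels, disjoint from $Z^*$, such that

$$h(z')-h(z)\le L(z'-z)\sqrt{v(h(z'))}\qquad\text{whenever }[z,z']\subset Z\setminus Z_0 .$$

The model is *regular* if $Z_0$ can be taken empty. On $Z_0$ only monotonicity is required.

The minimax regret is

$$\operatorname{Reg}(T,d)=\inf_{\text{policies}}\ \sup_{\text{environments}}\ E\sum_{t=1}^T\big[r(p^*(\theta(t)),\theta(t))-r(p_t,\theta(t))\big].$$

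For $a\le b$ let $\varrho(a,b)=(b-a)/\sqrt{v(b)}$, with $0/0=0$. Define

$$\omega(\epsilon)=\sup_{z\le z'\le z+\epsilon}\varrho(h(z),h(z')),\qquad n(\epsilon)=\frac{d\log(e/\epsilon)}{\omega(\epsilon)^2},$$

$$\Gamma(T,d)=\inf_{0<\epsilon\le1}\{T\epsilon^2+n(\epsilon)\},\qquad D=d\log(eT/d).$$

There are three main results.

1. Theorem 1 bounds the number of experiments needed to predict $\bar p(\theta(t))$ with average mean square error $\epsilon^2$, for any reachable level.
2. Theorem 2 shows, under (A3) and (A4), that $\operatorname{Reg}(T,d)$ has order $\Gamma(T,d)$ up to a factor $\log^3(eT/d)$.
3. Theorem 3 removes this factor for regular models and for power singularities, with an explicit policy.

The upper bounds use two devices. The first is a potential that measures information about a noisy copy of $\beta$, with an optimized noise covariance. The second is a Newton-type recursion whose information matrix may decrease in response to the data.

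### 1.4. Applications

Theorem 3 gives the following exact orders. In each row (A3) is assumed, and the choke price or jump is attained at interior prices.

| Link | Variance function | Minimax regret |
|---|---|---|
| Lipschitz | bounded away from zero | $\sqrt{DT}$ |
| $\max(z,0)$ | $v(\mu)=\mu$ | $D^{2/3}T^{1/3}$ |
| $\max(z,0)^k$, $0<k<2$ | $v(\mu)=\mu$ | $D^{2/(2+k)}T^{k/(2+k)}$ |
| Lipschitz apart from one jump | bounded away from zero | $D$ |

The first row shows that, under normalization (A2), the factor $\sqrt{\log T}$ in the upper bound of Xu and Wang is necessary; see Remark 2. The first two rows show that the variance function alone can change the exponent of $T$.

### 1.5. Organization of the paper

Section 2 treats general links and Section 3 treats power singularities. Proofs are in Section 4. The appendix contains auxiliary lemmas and the environments used for the lower bounds.

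**Notation.** Positive constants $c,C$ may change between occurrences. They depend only on $h,v,K,\mathcal P,M$ and the quantities in the assumptions, never on $d$, $T$ or $\epsilon$. We write $f\asymp g$ if $cg\le f\le Cg$, and $\|b\|_P^2=b^TPb$. The extreme values of $\theta_2$ on $K$ are $\underline\theta$ and $\overline\theta$. Mutual information is $I(\cdot\,;\cdot)$, relative entropy is $\mathrm{KL}$, and $\mathsf H(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$. Recall that $\mathsf H^2\le\mathrm{KL}$.

## 2. Results for general link functions

We begin with an estimation problem. Fix a reachable level $z_0$. After seeing $(u_t,w_t)$, a *tracking rule* does one of two things. It either *experiments*, by posting a price and observing $y_t$, or it *announces* an estimate $\hat p_t\in\mathcal P$ and observes nothing. Let $N_T$ be the number of experiments, and let

$$S_T=\sum_{t\le T:\ \text{announcement}}\big(\hat p_t-\bar p(\theta(t))\big)^2 .$$

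We analyze this problem under an arbitrary prior and then apply the minimax theorem. This method, and the use of concave potentials in it, come from Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Hamidi and Bayati (2021) use a log-determinant of the posterior covariance.

The obstacle here is that the posterior variance may be caused by an event of small probability $\pi$. An experiment then yields information only in proportion to $\pi$. The following potential compensates by weighting information with roughly $1/\pi$, while its range grows only logarithmically in that weight.

Let $\beta$ have a finitely supported law $\nu$ on $\{\|b\|^2\le M^2d\}$, and let $G$ be an independent standard normal vector. For $\alpha>0$ and $0<\lambda\le1$, put

$$\Phi_\alpha(\nu)=\min_{A\succ0}\Big\{\frac2\alpha I(\beta;\beta+A^{-1/2}G)-\log\det A+\lambda\operatorname{tr}A\Big\}. \tag{2}$$

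**Lemma 1.** *The minimum in (2) is attained. Let $A$ be a minimizer and $\tilde\beta=\beta+A^{-1/2}G$.*

*(i) We have $d\log\lambda\le\Phi_\alpha(\nu)\le(M^2+1)d+d\log^+(1/\alpha)$.*

*(ii) For all $x\in\mathbb R^d$, we have $x^TA^{-1}x\le\alpha^{-1}\operatorname{Var}(x^T\beta)+\lambda\|x\|^2$.*

*(iii) Let $Y$ take finitely many values, with $G$ independent of $(\beta,Y)$, and let $\nu_Y$ be the law of $\beta$ given $Y$. Then*

$$E\,\Phi_\alpha(\nu_Y)\le\Phi_\alpha(\nu)-\frac2\alpha I(Y;\tilde\beta).$$

**Theorem 1.** *Assume (A1) and (A2), and let $z_0$ be reachable. The constants below do not depend on $z_0$.*

*(i) Let $0<\epsilon\le1$, and suppose that $\rho=\varrho(h(z_0-\epsilon),h(z_0+\epsilon))>0$. There is a tracking rule such that, in every environment,*

$$E[S_T]\le CT\epsilon^2,\qquad E[N_T]\le\frac{Cd}{\rho^2}\log^4\Big(e+\frac1{\epsilon\rho}\Big).$$

*(ii) There is an $\epsilon_0>0$ with the following property. For $d\ge2$ and $\epsilon\le\epsilon_0$, every tracking rule has an environment in which*

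$$E[S_T]\ge cT\epsilon^2\qquad\text{or}\qquad E[N_T]\ge c\min\{T,n(\epsilon)\}.$$

The next proposition converts mean square bounds into regret bounds.

**Proposition 1.** *Assume (A1)–(A3), and let $d\le T$.*

*(i) There is a policy with regret at most $C\sqrt{DT}$.*

*(ii) Assume also (A4). Every tracking rule for a level $z_0\in Z_0$ yields a policy with regret at most $C(D+\sup E[N_T+S_T])$, where the supremum is over environments.*

**Theorem 2.** *Assume (A1)–(A4). For all $2\le d\le T$,*

$$c\,\Gamma(T,d)\le\operatorname{Reg}(T,d)\le C\,\Gamma(T,d)\log^3(eT/d).$$

**Remark 1.** The lower bounds use covariate sequences fixed before the first period. They remain valid if demand is drawn from a known family $(Q_\mu)$, indexed by its mean, such that $\mathrm{KL}(Q_\mu\|Q_{\mu'})\le C\varrho(\mu,\mu')^2$ for $\mu\le\mu'$ in $h(Z)$. This covers normal demand with constant $v$, Poisson demand with $v(\mu)=\mu$, and Bernoulli demand with $v(\mu)=\mu$ and $\max h<1$. For these families, knowing the distribution does not improve the bounds.

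**Remark 2.** For $d\ge6$ the lower bounds also hold when $u_t=(c_t,0)$ and $w_t=(0,c_t)$ for a single covariate vector $c_t$, as in Xu and Wang (2024). The construction is given at the end of the appendix.

**Remark 3.** Theorem 1(i) and the upper bound of Theorem 2 are existence statements. For general links we have no efficient policy, and we do not know whether the factor $\log^3(eT/d)$ can be removed.

## 3. Results for power singularities

Let $z_0$ satisfy $\bar p(K)\subset(p_l,p_h)$. Suppose that $h$ is locally Lipschitz away from $z_0$ and that, for some $k\ge0$,

$$|h(z_0+z)-h(z_0)|\le L|z|^k,\qquad \dot h(z_0+z)\le L|z|^{k-1},$$
$$h(z_0+|z|)-h(z_0-|z|)\ge L^{-1}|z|^k. \tag{3}$$

Each inequality is required for $z\ne0$ whenever its arguments lie in $Z$, and the derivative bound only almost everywhere. We say that the model has a *power singularity of order $\gamma$* in either of two cases.

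**(J)** *Jump or cusp.* The function $v$ is bounded away from zero on $h(Z)$, and $\gamma=2k<2$.

**(C)** *Choke price.* We have $h(z)=0$ for $z\le z_0$ and $v(\mu)\asymp\mu^q$ for some $0<q\le1$, and $\gamma=k(2-q)<2$.

For a regular model we set $\gamma=2$.

The recursion keeps an estimate $\hat\beta$ and a positive definite matrix $P$, starting from $0$ and the identity. Each period begins by projecting $\hat\beta$, in the norm $\|\cdot\|_P$, onto $\{b:(u_t^Tb,w_t^Tb)\in K\}$. After this projection, write $\hat\theta=(u_t^T\hat\beta,w_t^T\hat\beta)$. An *$(a,b)$-update in direction $x$* is

$$P'=P+bxx^T,\qquad\hat\beta'=\hat\beta+aP'^{-1}x. \tag{4}$$

Put $\sigma^2=x^TP^{-1}x$ and $\delta=x^T(\beta-\hat\beta)$. The matrix $P'$ is positive definite if $1+b\sigma^2>0$.

For a constant $\Lambda\ge1$ define

$$V=\|\beta-\hat\beta\|_P^2-\Lambda\log\det P .$$

Projection does not increase $V$. Expanding the square and using the rank-one formulas for inverse and determinant shows that (4) changes $V$ by

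$$\Delta V=b\delta^2-2a\delta+\frac{a^2\sigma^2}{1+b\sigma^2}-\Lambda\log(1+b\sigma^2). \tag{5}$$

Initially $V\le M^2d$. By the arithmetic–geometric mean inequality, the total decrease of $V$ up to any time is therefore at most

$$M^2d+\Lambda d\log(\operatorname{tr}P/d). \tag{6}$$

With constant $b>0$, this is the familiar calculation for least squares (Lai and Wei, 1982) and for the online Newton step (Hazan et al., 2007). We let $b$ depend on the response, so that $P$ shrinks on average when the error is much larger than $\sigma$. Adaptive quantizers zoom out in a similar way (Brockett and Liberzon, 2000).

Let $\kappa=2/\underline\theta$, and choose $s_0\in(0,1]$ such that $\bar p(\theta)\pm\kappa s_0\in\mathcal P$ on $K$. In this section,

$$\Lambda=2+2\operatorname{diam}(Z)^2/s_0^2,\qquad x=u_t-\bar p(\hat\theta)w_t .$$

A *probe at scale $s\in(0,s_0]$* draws $j$ uniformly from $\{-1,0,1\}$, posts $\bar p(\hat\theta)-j\kappa s$, and observes $y$. With

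$$Y=\frac{y-h(z_0)}{s^k},\qquad g(\xi)=\frac{h(z_0+s\xi)-h(z_0)}{s^k},$$

it computes

$$U=3\,\mathbf 1_{j=0}\,\frac{2Y-g(\iota)-g(-\iota)}{g(\iota)-g(-\iota)},\qquad W=3Y(L_+\mathbf 1_{j=1}-L_-\mathbf 1_{j=-1})-1 .$$

It then updates in direction $x$ with

$$a=\frac{\eta s^\gamma L_0U}{s},\qquad b=\frac{\psi(\eta s^\gamma W)}{s^2},$$

where $\psi$ truncates to $[-\frac12,\frac12]$. The statistic $U$ detects the sign of the error, and $W$ detects whether its size is at most of order $s$.

**Lemma 2.** *In cases (J) and (C), the constants $L_+,L_-,L_0,\iota,\eta>0$ can be chosen so that every probe with $\sigma\le s\le s_0$ satisfies, conditionally on everything before it,*

$$E[\Delta V]\le s^\gamma\Big(-c\big(1+\delta^2/s^2\big)+C\,\mathbf 1_{\sigma<s}\Big).$$

For $\epsilon\le s_0$, let $n=d\epsilon^{-\gamma}\log(e/\epsilon)$ and $\pi=\min\{1,n/T\}$. After projecting, the tracking rule acts as follows.

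1. If $\sigma>s_0$, experiment at any price and make the $(0,\sigma^{-2})$-update in direction $x$.
2. If $\epsilon\le\sigma\le s_0$, probe at scale $\sigma$.
3. If $\sigma<\epsilon$, probe at scale $\epsilon$ with probability $\pi$. Otherwise announce $\bar p(\hat\theta)$.

**Theorem 3.** *Assume (A1) and (A2).*

*(i) In cases (J) and (C), this rule satisfies, in every environment,*

$$E[S_T]\le CT\epsilon^2,\qquad E[N_T]\le C\min\{T,\ d\epsilon^{-\gamma}\log(e/\epsilon)\}.$$

*This matches Theorem 1(ii).*

*(ii) Assume also (A3), and let the model be regular or of type (J) or (C). For all $2\le d\le T$,*

$$\operatorname{Reg}(T,d)\asymp\big(d\log(eT/d)\big)^{2/(2+\gamma)}\,T^{\gamma/(2+\gamma)} .$$

**Remark 4.** The policy that attains (ii) combines this rule with the construction in Proposition 1. If inverses are stored, a period costs $O(d^2)$ arithmetic operations, at most two convex projections in two variables, and a bounded number of evaluations of $h$ and $p^*$.

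## 4. Proofs

### Proof of Lemma 1

The information term in (2) is nonnegative and continuous in $A$. The remaining terms have compact sublevel sets in the positive definite cone. Hence a minimizer exists.

For (i), the lower bound follows from $\lambda a-\log a\ge\log\lambda$. For the upper bound, take $A$ equal to $\min(\alpha,1)$ times the identity, and use the Gaussian channel bound

$$I(\beta;\beta+A^{-1/2}G)\le\tfrac12\operatorname{tr}(A\operatorname{Cov}\beta).$$

For (ii), let $t>0$ and $Y'=\sqrt t\,x^T\beta+G'$, with $G'$ an independent standard normal variable. The vector

$$(A+txx^T)^{-1}(A\tilde\beta+\sqrt t\,xY')$$

equals $\beta$ plus independent centered normal noise with covariance $(A+txx^T)^{-1}$. Since $\tilde\beta$ and $Y'$ are independent given $\beta$, its information about $\beta$ is at most

$$I(\beta;\tilde\beta)+I(\beta;Y')\le I(\beta;\tilde\beta)+\tfrac t2\operatorname{Var}(x^T\beta).$$

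Minimality of $A$ therefore gives

$$\log(1+tx^TA^{-1}x)\le t\alpha^{-1}\operatorname{Var}(x^T\beta)+t\lambda\|x\|^2 .$$

Divide by $t$ and let $t\downarrow0$.

For (iii), use the same $A$ as a candidate in $\Phi_\alpha(\nu_Y)$. Since $Y$ and $\tilde\beta$ are independent given $\beta$, we have $I(\beta;\tilde\beta\mid Y)=I(\beta;\tilde\beta)-I(Y;\tilde\beta)$. ∎

### Proof of Theorem 1(i)

Write $\ell=\log(e+1/(\epsilon\rho))$. Since $\rho\le C$ by Lemma 3, we have $\log(e/\epsilon)\le C\ell$.

*Step 1: reduction to a Bayesian problem.* We restrict the seller in three ways.

- Prices and announcements lie in a finite $\epsilon$-net of $\mathcal P$.
- Covariates are rounded to $\tilde u_t,\tilde w_t$ in a finite subset of the ball of radius $M$. The subset is so fine that $|(\tilde u_t-p\tilde w_t)^T\beta-z(p,\theta(t))|\le\epsilon$ for all $p\in\mathcal P$ and all admissible $\beta$.
- Responses are replaced by the finite-valued $\tilde y_t$ of Lemma 4.

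There are then finitely many deterministic rules. The risk

$$\frac{\rho^2E[N_T]}{d\ell^4}+\frac{E[S_T]}{T\epsilon^2}$$

is bounded, so the environments define a bounded set of risk vectors in a finite-dimensional space. Apply the minimax theorem to its closed convex hull. It then suffices to find, for each finitely supported prior on environments, a deterministic rule with Bayes risk at most $C$.

Fix such a prior. Let $C_1,C_2\ge1$ be large constants, and put $\lambda=\epsilon^2/(C_2\ell)$. In Steps 2–4, probabilities are conditional on the seller's observations up to and including $\tilde u_t,\tilde w_t$. Let $\nu$ be the corresponding posterior law of $\beta$.

*Step 2: when to experiment.* Let $\hat p$ be a net point within $\epsilon$ of a median of $\bar p(\theta(t))$, and put $X=\bar p(\theta(t))-\hat p$. Announce $\hat p$ if $E[X^2]\le2C_1^2\epsilon^2$, and experiment otherwise. This ensures $E[S_T]\le CT\epsilon^2$.

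Consider a period with an experiment. We have

$$E[X^2]\le C_1^2\epsilon^2+\sum_\Delta4\Delta^2\Pr(|X|\ge\Delta),$$

where $\Delta$ runs over the $O(\ell)$ numbers $2^iC_1\epsilon\le p_h$, $i\ge0$. Thus, for one such $\Delta$ and one sign, $\pi=\Pr(\pm X\ge\Delta)$ satisfies

$$E[X^2]\le C\ell\pi\Delta^2,\qquad\text{and in particular}\qquad\pi\ge c\epsilon^2/\ell. \tag{7}$$

We treat the plus sign. The other case is its mirror image.

Put $\chi=\underline\theta/\overline\theta$. The seller posts a net point $p$ within $\epsilon$ of $\hat p+\chi\Delta/2$. The latter number lies in $\mathcal P$ because $\pi>0$.

*Step 3: the noisy copy detects the rare event.* Let $\alpha$ be the least integer power of two with $\alpha\ge C_2\ell^2\pi$. Take $A$ and $\tilde\beta$ from Lemma 1, with $G$ independent of everything else. For $x=\tilde u_t-\hat p\tilde w_t$,

$$|x^T\beta-z_0-\theta_2(t)X|\le\epsilon .$$

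Hence $\operatorname{Var}(x^T\beta)\le CE[X^2]$. Lemma 1(ii) and (7) give

$$x^TA^{-1}x\le\frac{C\Delta^2}{C_2\ell}.$$

Define $\tilde X=(x^T\tilde\beta-z_0)/\overline\theta$ and

$$B=\big\{|\tilde X-\theta_2(t)X/\overline\theta|>\chi^2\Delta/12\big\}.$$

For large $C_1$, the normal tail bound yields $\Pr(B)\le2e^{-cC_2\ell}$. By (7), $\pi\rho^2\ge ce^{-3\ell}$. So for any prescribed constant $c_1>0$ we can choose $C_2$ such that

$$\Pr(B)\le c_1\pi\rho^2. \tag{8}$$

The disjoint events

$$F_1=\{\tilde X\ge11\chi\Delta/12\},\qquad F_0=\{\tilde X\le\chi^2\Delta/6\}$$

are determined by $\tilde\beta$. Recall that $\theta_2(t)/\overline\theta\in[\chi,1]$. Outside $B$, and for large $C_1$,

$$X\ge\Delta\ \Rightarrow\ F_1\ \Rightarrow\ X\ge5\chi\Delta/6,\qquad X\le\epsilon\ \Rightarrow\ F_0\ \Rightarrow\ X\le\chi\Delta/4 .$$

Since $\Pr(X\le\epsilon)\ge\frac12$, both events have probability at least $\pi/4$ when $c_1$ is small. Moreover,

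$$z(p,\theta(t))-z_0=\theta_2(t)\big(X-(p-\hat p)\big).$$

For large $C_1$, this is at least $\epsilon$ on $F_1\setminus B$ and at most $-\epsilon$ on $F_0\setminus B$.

*Step 4: the information gained.* Let $Q$ be the law of $\tilde y_t$. Let $Q_i$ and $Q_i'$ be its laws given $F_i$ and given $F_i\setminus B$. Lemma 4 gives $\mathsf H(Q_0',Q_1')\ge c\rho$. By (8),

$$\mathsf H(Q_i,Q_i')^2\le2\Pr(B\mid F_i)\le8c_1\rho^2 .$$

For small $c_1$ it follows that $\mathsf H(Q_0,Q_1)\ge c\rho$. By data processing,

$$I(\tilde y_t;\tilde\beta)\ge\sum_{i=0}^1\Pr(F_i)\,\mathrm{KL}(Q_i\|Q)\ge\frac\pi8\mathsf H(Q_0,Q_1)^2\ge c\pi\rho^2 .$$

Since $\alpha\le2C_2\ell^2\pi$, Lemma 1(iii) shows that the experiment lowers $\Phi_\alpha$ by at least $c\rho^2/\ell^2$ in expectation.

*Step 5: counting experiments.* By (7), all values of $\alpha$ that occur lie in a fixed set of $O(\ell)$ powers of two in $[c\epsilon^2,C\ell^2]$. By Lemma 1(iii), no observation, whether a covariate or a response, increases any $\Phi_\alpha$ in expectation. By Lemma 1(i), each has range at most $Cd\ell$. Summing over $\alpha$ and $t$ gives

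$$c\rho^2\ell^{-2}E[N_T]\le Cd\ell^2 .$$

The Bayes risk is therefore at most $C$. ∎

### Proof of Theorem 1(ii)

Use the random environment and the notation of Lemma 6, with $p_0=p_l$. We have

$$\bar p\big(\theta^0+s(p_0,1)\big)-\bar p(\theta^0)=-s\,\frac{\bar p(\theta^0)-p_l}{\theta_2^0+s}.$$

Since $\theta^0$ is interior to $K$ and $z_0$ is reachable, $\bar p(\theta^0)-p_l\ge c$.

Let $\phi_t=0$ at experiments. Otherwise let $\phi_t\in\{-1,1\}$ be the sign of $\bar p(\theta^0)-\hat p_t$, with ties broken arbitrarily. An announcement with $\phi_t=-\zeta(t)$ has squared error at least $c\epsilon^2$.

By Lemma 3, $\mathcal I\le C\omega(\epsilon)^2E[N_T]$. Suppose that $E[N_T]\le c\min\{T,n(\epsilon)\}$ with $c$ small. Then $\mathcal I\le m/32$ and $E[N_T]\le T'/4$. By Lemma 6, the expected number of announcements with the wrong sign is at least

$$\frac12\Big(T'-E[N_T]-E\sum_{t\le T'}\zeta(t)\phi_t\Big)\ge\frac{T'}4 .$$

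Thus one of the two asserted inequalities holds on average over the environments, and hence in one of them. ∎

### Proof of Proposition 1

We use the recursion (4), including projections, and take $\Lambda=1$. For a price $p$, write

$$x(p)=u_t-pw_t,\qquad\delta(p)=z(p,\theta(t))-z(p,\hat\theta).$$

If $|p-p'|\ge c$, inverting a $2\times2$ system gives

$$\|\theta(t)-\hat\theta\|^2\le C\big(\delta(p)^2+\delta(p')^2\big). \tag{9}$$

By (A3), posting $p^*(\hat\theta)$ costs at most $C\|\theta(t)-\hat\theta\|^2$.

By (A3) and compactness there is an $s_1>0$ with the following property. If $|p-p^*(\hat\theta)|\le s_1$, then $p\in\mathcal P$, and $\dot h\ge c$ on an interval of fixed length centered at $\hat z=z(p,\hat\theta)$. As $h$ is monotone and $Z$ is bounded,

$$(h(z)-h(\hat z))(z-\hat z)\ge c_0(z-\hat z)^2\qquad(z\in Z).$$

So Lemma 5 applies in direction $x(p)$, with residual $y_t-h(\hat z)$ and $\varsigma=0$. Call this a *demand update*. It satisfies $E[\Delta V]\le-c\,\delta(p)^2$.

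All updates in this proof have $0<b\le C$. Hence $\operatorname{tr}P\le d+CT$, and (6) is at most $CD$.

(i) Note that $D\le T$, and let $\pi=\frac12\sqrt{D/T}$. Post $p^*(\hat\theta)+s_1$ with probability $\pi$ and $p^*(\hat\theta)$ otherwise, and make a demand update. By (9),

$$E[\Delta V]\le-c\pi\|\theta(t)-\hat\theta\|^2 .$$

Summing over $t$, the regret is at most $C(\pi T+D/\pi)\le C\sqrt{DT}$.

(ii) Run the tracking rule alongside the recursion. When it experiments, post its price, at a cost of at most $C$. When it announces $\hat p_t$, post $p^*(\hat\theta)$ and toss a fair coin.

On heads, make a demand update. On tails, apply Lemma 5 in direction $x(\bar p(\hat\theta))$, with the bounded residual $e=\hat p_t-\bar p(\hat\theta)$. To check its hypothesis, write $\delta=\delta(\bar p(\hat\theta))$ and $\varepsilon_t=\hat p_t-\bar p(\theta(t))$. Then $e=\delta/\theta_2(t)+\varepsilon_t$, so

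$$e\delta\ge\frac{\delta^2}{2\overline\theta}-\frac{\overline\theta}2\varepsilon_t^2 .$$

Since $Z_0$ and $Z^*$ are disjoint compact sets, $|\bar p(\hat\theta)-p^*(\hat\theta)|\ge c$. By (9), each period with an announcement has

$$E[\Delta V]\le-c\|\theta(t)-\hat\theta\|^2+C\varepsilon_t^2 .$$

These periods therefore cost at most $C(D+E[S_T])$ in total. Finally, the market and the recursion together form an environment for the tracking rule, so $E[N_T+S_T]$ is bounded by the supremum in the statement. ∎

### Proof of Theorem 2

*Upper bound.* The function $n(\epsilon)$ is nonincreasing and at least $cd$. So there is an $\epsilon\in[\sqrt{d/T},1]$ with $T\epsilon^2+n(\epsilon)\le C\Gamma$.

If $\omega(\epsilon)\le2L\epsilon$, then $\Gamma\ge c\sqrt{dT}$ and Proposition 1(i) suffices.

Otherwise, some interval $[z,z']\subset Z$ of length at most $\epsilon$ has

$$\varrho(h(z),h(z'))>\omega(\epsilon)/2>L\epsilon .$$

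By (A4) it contains a point $z_0\in Z_0$. By Lemma 3, this level has $\rho\ge\omega(\epsilon)/2>L\epsilon$. Theorem 1(i) and Proposition 1(ii) bound the regret by

$$C\big(D+T\epsilon^2+n(\epsilon)\log^3(e/\epsilon)\big)\le C\,\Gamma\log^3(eT/d).$$

*Lower bound.* Use Lemma 6 with $p_0=p^*(\theta^0)$, and let $\mathcal R$ be the average regret of a given policy. Along the line $\theta^s=\theta^0+s(p_0,1)$, the index at $p_0$ is constant. The first-order condition at $\theta^0$ therefore gives

$$\partial_pr(p_0,\theta^s)=-s\,p_0\,\dot h(z(p_0,\theta^0)).$$

By (A3), $-C\le\partial_p^2r\le-c$ near $(p_0,\theta^0)$. By the mean value theorem, for small $s$ the difference $p_0-p^*(\theta^s)$ has the sign of $s$ and magnitude of order $|s|$.

Let $\phi_t\in\{-1,1\}$ be the sign of $p_0-p_t$. A period with $\phi_t\ne\zeta(t)$ costs at least $c\epsilon^2$. Lemma 6 gives

$$\mathcal R\ge cT\epsilon^2\big(1-\sqrt{2\mathcal I/m}\big)_+. \tag{10}$$

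For $p$ in a fixed small neighborhood of $p_0$, the indices that define $\mu^\pm(p)$ span an interval that avoids $Z_0$. There (A4) gives $\varrho(\mu^-(p),\mu^+(p))\le C\epsilon|p-p_0|$. Elsewhere this quantity is at most $C\omega(\epsilon)$. Since $\epsilon\le C\omega(\epsilon)$, both cases combine to

$$\mathcal I\le C\omega(\epsilon)^2E\sum_{t\le T'}(p_t-p_0)^2\le C\omega(\epsilon)^2(\mathcal R+T\epsilon^2). \tag{11}$$

Let $c_2$ and $\epsilon_0$ be small constants. Let $\epsilon$ be the largest number $2^{-i}\epsilon_0$, $i\ge0$, with $T\epsilon^2\le c_2n(\epsilon)$. If $\mathcal R\le T\epsilon^2$, then (11) gives

$$\mathcal I\le C\min\{\epsilon_0^2T,\ c_2d\log(e/\epsilon)\}\le m/8 .$$

By (10), we thus have $\mathcal R\ge cT\epsilon^2$ in every case.

If $\epsilon=\epsilon_0$, the claim follows from $\Gamma\le T+Cd\le CT$. Otherwise, maximality of $\epsilon$ gives $\Gamma\le4T\epsilon^2+n(2\epsilon)\le CT\epsilon^2$. ∎

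### Proof of Lemma 2

Put $\xi=\delta/s$ and $\tau=\kappa\theta_2(t)$, so that $2\le\tau\le\bar\tau:=\kappa\overline\theta$. Since $x^T\hat\beta=z_0$, the true index at the posted price is $z_0+s(\xi+j\tau)$. Hence

$$\bar W:=E[W]=L_+g(\xi+\tau)-L_-g(\xi-\tau)-1 .$$

*The mean of $W$.* Take $L_+=2L$. Take $L_-=2L$ in case (J), and $L_-=24L^3$ in case (C). We claim that there are constants $R\ge\sqrt{2\Lambda}$ and $W_0$ such that

$$\bar W\ge1\ \ (|\xi|\le1),\qquad|\bar W|\le W_0\ \ (|\xi|\le R),\qquad\bar W\le-\tfrac12\ \ (|\xi|\ge R). \tag{12}$$

The first inequality follows from monotonicity and $g(1)-g(-1)\ge1/L$. In case (C) we also use $g(\xi-\tau)=0$. For any fixed $R$, the second follows from (3).

For the third, let $|\xi|\ge2\bar\tau$. In case (J),

$$g(\xi+\tau)-g(\xi-\tau)\le2\bar\tau L(|\xi|/2)^{k-1},$$

which tends to zero as $|\xi|\to\infty$. In case (C), $\bar W=-1$ if $\xi<0$. If $\xi>0$, then $k<2$ gives

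$$\bar W\le2L^2(3\xi/2)^k-24L^2(\xi/2)^k-1\le-\xi^k-1. \tag{13}$$

This proves (12).

*The mean of $U$.* Put $L_0=W_0R^2+1$ and $\iota=1/(8L_0)$. The mean of $U$ is nondecreasing in $\xi$ and equals $\pm1$ at $\xi=\pm\iota$. Consequently,

$$\xi E[U]\ge|\xi|-2\iota. \tag{14}$$

*Second moments.* In case (J), $E[Y^2\mid j]\le Cs^{-\gamma}$. In case (C), a response with mean $\mu$ has second moment at most $C\mu^q$. Since $q\le1$, this gives $E[Y^2\mid j]\le Cs^{-\gamma}(1+\xi_+)^k$. Using (13) and $k<2$, we obtain in both cases

$$s^\gamma E[W^2]\le C(1+|\bar W|),\qquad s^\gamma E[U^2]\le C(1+\xi^2). \tag{15}$$

*The drift.* Let $\lambda=\sigma^2/s^2\le1$, $a_1=as$ and $b_1=bs^2$. We have $|b_1|\le\frac12$, and $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$. Thus (5) gives

$$\Delta V\le b_1(\xi^2-\Lambda\lambda)-2a_1\xi+2a_1^2+\Lambda b_1^2 .$$

Now use $|\psi(t)-t|\le t^2/2$ and $|\psi(t)|\le|t|$, together with (14) and (15). With $\Xi=(1+\xi^2)(1+|\bar W|)$, this yields

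$$E[\Delta V]\le\eta s^\gamma(f+C\eta\,\Xi),\qquad f=\bar W(\xi^2-\Lambda\lambda)-2L_0|\xi|+\tfrac12 .$$

The constant $C$ here does not depend on $\eta$. We bound $f$ by (12), in three regions.

- If $|\xi|\le1$, then $\Lambda\ge2$ gives $f\le-\frac12+W_0\Lambda\mathbf 1_{\lambda<1}$.
- If $1\le|\xi|\le R$, then $f\le W_0R^2-2L_0+\frac12\le-1$.
- If $|\xi|\ge R$, then $f\le-|\bar W|\xi^2/2\le-\Xi/12$.

In the first two regions $\Xi$ is bounded. So $f\le-c\,\Xi+C\mathbf 1_{\lambda<1}$ everywhere, and a small $\eta$ completes the proof. ∎

### Proof of Theorem 3

(i) In the first branch of the rule, $|\delta|\le\operatorname{diam}(Z)$, and (5) gives

$$\Delta V=\delta^2/\sigma^2-\Lambda\log2\le-1 .$$

Together with Lemma 2, this shows that every period with $\sigma\ge\epsilon$ has $E[\Delta V]\le-c\epsilon^\gamma$. Every other period has

$$E[\Delta V]\le\pi\epsilon^\gamma(C-c\delta^2/\epsilon^2).$$

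Let $N'$ count the former periods, and let $S'$ be the sum of $\delta^2$ over the latter. Updates occur only at experiments and have $b\le\epsilon^{-2}$. Thus $\operatorname{tr}P\le d+CN_T\epsilon^{-2}$. By (6) and $\pi T\le n$,

$$c\epsilon^\gamma E[N']+c\pi\epsilon^{\gamma-2}E[S']\le C\epsilon^\gamma n+\Lambda d\,E\log\Big(1+\frac{CN_T}{d\epsilon^2}\Big).$$

Apply $\log(1+t)\le\log(1+t_0)+t/t_0$, with $t_0$ a large multiple of $\epsilon^{-2-\gamma}$. The last term is then at most $C\epsilon^\gamma n+\frac c2\epsilon^\gamma E[N_T]$. Since $E[N_T]\le E[N']+n$, we obtain

$$E[N_T]\le Cn,\qquad\pi E[S']\le Cn\epsilon^2 .$$

If $\pi=1$ there are no announcements. Otherwise $\pi=n/T$, and the identity $\delta=\theta_2(t)(\bar p(\theta(t))-\bar p(\hat\theta))$ gives $E[S_T]\le CT\epsilon^2$. Trivially $N_T\le T$. Finally, $n\asymp n(\epsilon)$ by Lemma 3(iii).

(ii) In cases (J) and (C) we have $z_0\notin Z^*$, because $h$ has no finite positive derivative at $z_0$. So (A4) holds with $Z_0$ a small closed interval around $z_0$. In all three cases $\omega(\epsilon)^2\asymp\epsilon^\gamma$, by Lemma 3.

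Put $\epsilon_*=(D/T)^{1/(2+\gamma)}$. From $\frac12\sqrt{T/d}\le T/D\le T/d$ we get $\log(e/\epsilon_*)\asymp\log(eT/d)$. Considering $\epsilon\ge\epsilon_*$ and $\epsilon\le\epsilon_*$ separately shows that $\Gamma\asymp T\epsilon_*^2$, which is the asserted rate.

The lower bound is now Theorem 2. For regular models the upper bound is Proposition 1(i). In cases (J) and (C) it follows from Proposition 1(ii) and part (i), with $\epsilon=s_0\epsilon_*$. ∎

## Appendix: auxiliary results

Lemma 3 collects properties of the modulus. Lemma 4 shows that two moments suffice to separate mixtures of demand distributions. Lemma 5 is the usual Newton step estimate. Lemma 6 underlies both lower bounds.

**Lemma 3.**

*(i) The function $\varrho(a,b)$ is bounded, and does not decrease when $[a,b]$ is enlarged.*

*(ii) The function $\omega$ is nondecreasing and subadditive, and $c\epsilon\le\omega(\epsilon)\le C$ on $(0,1]$.*

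*(iii) For regular models and in cases (J) and (C), $\omega(\epsilon)\asymp\epsilon^{\gamma/2}$ on $(0,1]$.*

*Proof.* (i) By concavity, $b/v(b)$ is nondecreasing. So $b^2/v(b)$ is nondecreasing and bounded. Now write $\varrho(a,b)=(1-a/b)\,b/\sqrt{v(b)}$.

(ii) Since $v$ is nondecreasing, $\varrho(a,b')\le\varrho(a,b)+\varrho(b,b')$ for $a\le b\le b'$. This gives subadditivity. The lower bound follows from subadditivity because $h$ is nonconstant.

(iii) The regular case follows from (A4) and (ii). In the other cases, the lower bound follows from (3) applied to an interval centered at $z_0$.

For the upper bound, translate $z_0$ to $0$ and let $z<z'\le z+\epsilon$. If $|z|,|z'|\le2\epsilon$, the first inequality of (3) gives $\varrho(h(z),h(z'))\le C\epsilon^{\gamma/2}$. Otherwise $z$ and $z'$ have the same sign, and their absolute values exceed $\epsilon$ and differ by at most a factor two. The derivative bound then gives

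$$\varrho(h(z),h(z'))\le C\epsilon|z'|^{\gamma/2-1}\le C\epsilon^{\gamma/2}.$$

∎

**Lemma 4.** *Let $\rho>0$ be as in Theorem 1(i). There is a map $y\mapsto\tilde y$ with finite range that has the following property. Let $Q_0$ and $Q_1$ be the laws of $\tilde y$ under mixtures of demand distributions satisfying (1), with indices at most $z_0-\epsilon$ and at least $z_0+\epsilon$, respectively. Then $\mathsf H(Q_0,Q_1)\ge c\rho$.*

*Proof.* By concavity of $v$, a mixture with mean $m$ has second moment at most

$$v(m)+\bar\mu m\le Cv(m).$$

Obtain $\tilde y$ by truncating $y$ and rounding toward zero, so that $|\tilde y|\le|y|$. Second moments are uniformly bounded, so this can be done with

$$E|y-\tilde y|\le\tfrac14\big(h(z_0+\epsilon)-h(z_0-\epsilon)\big)$$

under every mixture. Let $m_0<m_1$ be the two means of $y$. The Cauchy–Schwarz inequality gives

$$\frac{m_1-m_0}2\le\int\tilde y\,(dQ_1-dQ_0)\le C\sqrt{v(m_1)}\;\mathsf H(Q_0,Q_1).$$

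Finally, $\varrho(m_0,m_1)\ge\rho$ by Lemma 3(i). ∎

**Lemma 5.** *Suppose that, conditionally on the past, a residual $e$ satisfies $\delta E[e]\ge c_0\delta^2-\varsigma$ and $E[e^2]\le C_0$. Put $\eta_0=c_0/C_0$. For any $\Lambda\ge1$, the $(\eta_0e,\eta_0c_0)$-update satisfies*

$$E[\Delta V]\le-\eta_0c_0\delta^2+2\eta_0\varsigma .$$

*Proof.* In (5), use $\log(1+b\sigma^2)\ge b\sigma^2/(1+b\sigma^2)$ and $E[a^2]\le\eta_0^2C_0=b$. ∎

We now construct the environments for the lower bounds. Their covariates magnify successive digits of each coordinate of $\beta$. Geometrically growing covariates were used by Li et al. (2019) to obtain a logarithmic factor for linear bandits. Here we also cancel the earlier digits, so that the optimal price stays near an uninformative one.

Fix an interior point $\theta^0$ of $K$ and a price $p_0\in\mathcal P$. Let $\epsilon\le\epsilon_0\le1$, where $\epsilon_0$ is so small that $\theta^0\pm\epsilon_0(p_0,1)\in K$. Put

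$$J=1+\lfloor\log_3(1/\epsilon)\rfloor,\qquad m=\min\{T,(d-1)J\},\qquad T'=m\lfloor T/m\rfloor .$$

Then $T'\ge T/2$ and $m\ge c\min\{T,d\log(e/\epsilon)\}$.

Draw independent uniform signs $\zeta_{ij}$, for $1\le i<d$ and $1\le j\le J$. In the standard basis $e_0,\dots,e_{d-1}$, set

$$\beta_0=1,\qquad\beta_i=\frac32\sum_{j=1}^J\zeta_{ij}3^{-j}.$$

Assign consecutive blocks of $\lfloor T/m\rfloor$ periods to the first $m$ pairs $(i,j)$ in lexicographic order. During block $(i,j)$, write $\zeta(t)=\zeta_{ij}$ and set

$$f_t=\epsilon3^{j-1}\Big(e_i-\frac32\sum_{l<j}\zeta_{il}3^{-l}e_0\Big),\qquad u_t=\theta_1^0e_0+p_0f_t,\qquad w_t=\theta_2^0e_0+f_t .$$

After period $T'$ take $f_t=0$. Then (A2) holds, and for $t\le T'$,

$$\theta(t)=\theta^0+(f_t^T\beta)(p_0,1),\qquad\epsilon/4\le\zeta(t)f_t^T\beta\le3\epsilon/4 .$$

At price $p$, the mean demand $\mu$ lies between the two numbers

$$\mu^\pm(p)=h\big(z(p,\theta^0)\pm\epsilon|p-p_0|\big).$$

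If they coincide, let $y_t=\mu$. Otherwise put $a=v(\mu^+)/(\mu^+-\mu^-)$, and let

$$y_t=\mu^-+a\cdot\operatorname{Poisson}\big((\mu-\mu^-)/a\big).$$

This demand has mean $\mu$. Its variance is $a(\mu-\mu^-)$, which is at most $v(\mu)$ by concavity.

**Lemma 6.** *In this random environment, let $\phi_t\in[-1,1]$ be known to the seller before $y_t$ is observed. Put*

$$\mathcal I=E\sum\varrho\big(\mu^-(p_t),\mu^+(p_t)\big)^2,$$

*where the sum is over the periods $t\le T'$ in which demand is observed. Then*

$$E\sum_{t\le T'}\zeta(t)\phi_t\le T'\sqrt{2\mathcal I/m}.$$

*Proof.* Let $\mathbb P$ be the joint law of the signs, the seller's randomization and the first $T'$ periods. Define $\mathbb P^0$ in the same way, except that every response is generated with $\mu=\mu^+(p_t)$.

For $b\le b'$, the relative entropy of $\operatorname{Poisson}(b)$ with respect to $\operatorname{Poisson}(b')$ is at most $b'$. Here $b'=\varrho(\mu^-,\mu^+)^2$, so the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P^0)\le\mathcal I$.

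The covariates of a block involve only signs of earlier blocks. Under $\mathbb P^0$, the sign of a block is therefore independent of the earlier signs and of the seller's history through that block.

Let $F$ be the sum of the $m$ block averages of $\zeta(t)\phi_t$. Successive conditioning gives $E^0[e^{sF}]\le e^{ms^2/2}$. The entropy inequality then yields

$$sE[F]\le\mathcal I+ms^2/2\qquad(s>0).$$

Optimize over $s$ and multiply by the block length $T'/m$. ∎

For a family as in Remark 1, use $Q_{\mu^+(p_t)}$ under $\mathbb P^0$. This replaces $\mathcal I$ by $C\mathcal I$.

For Remark 2, use only $d'=\lfloor d/2\rfloor-2$ of the coordinates $\beta_i$. Put $\beta'=(1,\beta_1,\dots,\beta_{d'})$, and define $f_t\in\mathbb R^{d'+1}$ as above. Take $c_t=(1,f_t)$ and the parameter $(\theta_1^0,p_0\beta',\theta_2^0,\beta')$, padding with a zero if $d$ is odd. The formula for $\theta(t)$ and the proofs are unchanged.
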